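# Hausdorff dimension of the failure of simpliciality for strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly convex $C^1$ multiobjective problem is simplicial when distinct weights give distinct Pareto optima. For $C^2$ problems with sufficiently many variables, almost every linear perturbation is known to be simplicial. We measure by how much simpliciality can fail below $C^2$. For $C^{1,\alpha}$ problems with $n$ variables, we find the optimal bound on the Hausdorff dimension of the set of non-simplicial linear perturbations. It is governed by the solution $D$ of
$$(1+3\alpha)D+(1-\alpha)\operatorname{dist}(D,2\mathbb Z)=2(1+\alpha)n .$$
We also find the optimal bound on the dimension of the set of optima that have several weights after a generic perturbation, and we show that its critical Hausdorff measure vanishes when $\alpha<1$. Finally, with at least three objectives, for every compact family of convex $C^1$ perturbations, linear or not, there is a $C^1$ problem that no member of the family makes simplicial.

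## 1. Introduction

Let $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$. A point $x$ is a *Pareto optimum* of $f$ if every $y$ with $f_i(y)\le f_i(x)$ for all $i$ satisfies $f(y)=f(x)$. The set of Pareto optima is denoted by $X^*(f)$. Let $\Delta^{m-1}\subset\mathbb R^m$ be the standard simplex. For a non-empty $I\subset\{1,\dots,m\}$, let $f_I=(f_i)_{i\in I}$, and let $\Delta_I$ be the face of weights supported in $I$.

**Definition 1** ([9, 10]). The problem of minimizing $f$ is *($C^0$) simplicial* if some homeomorphism $\Delta^{m-1}\to X^*(f)$ sends each $\Delta_I$ onto $X^*(f_I)$, and $f|_{X^*(f)}$ is a homeomorphism onto its image.

We call $f$ *convex* if its components are convex, and *strongly convex* if all $f_i-\gamma|x|^2$ are convex for some $\gamma>0$. For $0<\alpha\le1$, the class $C^{1,\alpha}$ consists of the mappings with locally $\alpha$-Hölder first derivatives, and $C^{1,0}$ means $C^1$. We write $\dim$ for Hausdorff dimension and $\mathcal H^\sigma$ for Hausdorff measure.

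For a strongly convex $C^1$ mapping $f$, let $x^*(w)$ be the minimizer of $\sum w_if_i$, where $w\in\Delta^{m-1}$. Hamada and Ichiki [10, Section 4] proved that $x^*$ is continuous, that $x^*(\Delta_I)=X^*(f_I)$, and that $f|_{X^*(f)}$ is a homeomorphism onto its image (see [15] for non-differentiable mappings). The only obstruction to simpliciality is the *pinch set*
$$S(f)=\{x\in X^*(f)\mid (x^*)^{-1}(x)\text{ has more than one point}\};$$
see Lemma 1. Let $\mathcal L$ be the space of linear mappings $\mathbb R^n\to\mathbb R^m$. Set $\mathcal L_s=\{\pi\in\mathcal L\mid\pi_s=0\}$ and
$$\Sigma(f)=\{\pi\in\mathcal L\mid\text{the problem of minimizing }f+\pi\text{ is not simplicial}\}.$$
The following is known.

**Theorem 1.** *Let $f$ be a strongly convex $C^2$ mapping, where $n\ge m$ and $n-2m+4>0$.*

1. ([9, 10]) *The set $\Sigma(f)$ has measure zero in $\mathcal L$, and $\Sigma(f)\cap\mathcal L_s$ has measure zero in $\mathcal L_s$ for each $s$.*
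2. ([11, Theorem 9]) *We have $\dim\Sigma(f)\le mn-(n-2m+4)$.*

In [10], the parametrization $x^*$ is studied for $C^1$ mappings, whereas the perturbation theorem needs second derivatives. We ask how large the two sets that record the failure of simpliciality, $\Sigma(f)$ and $S(f+\pi)$, can be between these two classes.

Unless stated otherwise, $m\ge3$ and $n\ge m-1$. (For $n<m-1$ no problem is simplicial, by invariance of domain.) Set
$$k=m-2,\qquad d=n-k,\qquad \beta=\frac{2\alpha}{1+\alpha}.$$
For $\alpha>0$, let $D=D(n,\alpha)$ be the solution of
$$(1+3\alpha)D+(1-\alpha)\operatorname{dist}(D,2\mathbb Z)=2(1+\alpha)n.\tag{1.1}$$
The left side is strictly increasing in $D$, and $n\le D<2n$. Our first purpose is to determine the size of $\Sigma(f)$.

**Theorem 2.** *Let $0<\alpha\le1$.*

1. *Every strongly convex $C^{1,\alpha}$ mapping $f$ satisfies $\dim\Sigma(f)\le mn-\max\{2d-D,0\}$.*
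2. *This bound is the supremum of $\dim\Sigma(f)$ over all such $f$.*

The number $D$ has a meaning independent of optimization. By Minty's theorem [14], the graph of the gradient of one convex $C^1$ function has dimension $n$. For two functions, the proof of Theorem 2 gives the following.

**Corollary 1.** *For any $n\ge1$ and $0<\alpha\le1$, the supremum of $\dim\{(\nabla u(x),\nabla v(x))\mid x\in\mathbb R^n\}$ over pairs of convex $C^{1,\alpha}$ functions is $D(n,\alpha)$.*

Our second purpose is to determine how much of the pinch set can survive a generic perturbation.

**Theorem 3.** *Set $\sigma=k-\beta d$ and $\sigma_+=\max\{\sigma,0\}$.*

1. *Let $0\le\alpha<1$, and let $f$ be a strongly convex $C^{1,\alpha}$ mapping. For each $s$, we have $\mathcal H^{\sigma_+}(S(f+\pi))=0$ for almost every $\pi\in\mathcal L_s$.*
2. *Let $0<\alpha\le1$ and $0\le\sigma'<\sigma$. There is a strongly convex $C^{1,\alpha}$ mapping $f$ such that $\dim S(f+\pi)>\sigma'$ for every $\pi$ in a neighborhood of $0$ in $\mathcal L$.*

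For $C^1$ mappings, the exponent $\sigma=m-2$ is attained, and nonlinear perturbations do not help. We give $C^1$ mappings the topology of locally uniform convergence of values and differentials.

**Theorem 4.** *Let $\mathcal K$ be a non-empty compact set of convex $C^1$ mappings $\mathbb R^n\to\mathbb R^m$. There is a strongly convex $C^1$ mapping $f$ such that, for every $\phi\in\mathcal K$, the set $S(f+\phi)$ has dimension at least $m-2$ and contains an $(m-3)$-dimensional cube.*

Theorem 1 rests on transversality theorems that require a differentiable $1$-jet. Hölder versions of Sard's theorem such as [8] do not exploit convexity. Our upper bounds come instead from coverings by Macbeath regions, a method of Ewald, Larman and Rogers [6] and of Bárány and Larman [4]. Lemma 2 is a version for functions of the relation between volumes of primal and dual caps in [1], and we cover ellipsoids by balls as in [7].

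Our lower bounds follow Whitney's idea [18] of extending a jet from a fractal set. They use the convex extension theorems of [2, 3], digit patterns like those of self-affine carpets [13], and the covering property of blenders [5].

Section 2 contains examples and remarks. The upper bounds are prepared in Section 3 and proved in Section 4. The lower bounds and Theorem 4 are prepared in Section 5 and proved in Section 6. Section 7 is an appendix with the proof of Lemma 2.

## 2. Examples and remarks on Theorems 2, 3 and 4

**Example 1.** Let $(n,m)=(4,3)$. Theorem 2 gives
$$\sup_f\dim\Sigma(f)=\begin{cases}12-\dfrac{4\alpha}{1+\alpha}&\text{if }1/3\le\alpha\le1,\\[2mm] 12-\dfrac{5\alpha-1}{2\alpha}&\text{if }1/5\le\alpha\le1/3,\\[2mm] 12&\text{if }0<\alpha\le1/5.\end{cases}$$
In the last range, Theorem 3 takes over with $\sigma=(1-5\alpha)/(1+\alpha)$. Hölder continuity alone gives $n/\alpha$ in place of $D$, which says nothing here for $\alpha\le2/3$. In general, the formula for $D$ changes each time $D$ crosses an integer.

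**Example 2.** Theorem 3 (1) fails for $\alpha=1$ when $k\ge d$. Write $x=(y,z)\in\mathbb R^k\times\mathbb R^d$, and take $u_1=|x|^2$ and $u_2=|x|^2+\sum_{i\le d}y_iz_i$ in Lemma 5, with $E$ the unit ball. The mapping $F_L$ there is a linear surjection for small $L$. Hence $S(f+\pi)$ contains a $(k-d)$-dimensional disk for all small $\pi$.

**Remark 1.**

1. Since $D(n,1)=n$, Theorem 2 extends Theorem 1 (2) to $C^{1,1}$ mappings and shows that it is optimal in that class.
2. For $\sigma\le0$, Theorem 3 (1) says that the pinch set is empty.
3. Both upper bounds are proved for the larger set $Z(f+\pi)=\{x\in\mathbb R^n\mid\operatorname{rank}d(f+\pi)_x\le m-2\}$.
4. We do not determine the critical Hausdorff measure of $\Sigma(f)$.

**Remark 2.** Every Borel probability measure on the convex $C^1$ mappings is tight. By Theorem 4, for any such law of $\phi$ and any $\delta>0$, there is a strongly convex $C^1$ mapping $f$ for which $f+\phi$ is simplicial with probability less than $\delta$. In contrast, simplicial problems are dense when $n>2m-4$, by mollification and Theorem 1.

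## 3. Preliminaries for the proofs of Theorems 2 (1) and 3 (1)

**Lemma 1.** *Let $f$ be a strongly convex $C^1$ mapping. Then $S(f)\subset Z(f)$, and the problem of minimizing $f$ is simplicial if and only if $S(f)=\emptyset$.*

*Proof of Lemma 1.* The fiber $W=(x^*)^{-1}(x)$ is the polytope $\{w\in\Delta^{m-1}\mid\sum w_i\nabla f_i(x)=0\}$. Distinct weights are linearly independent, so $S(f)\subset Z(f)$. If $S(f)=\emptyset$, then $x^*$ is a homeomorphism as required in Definition 1.

Conversely, let $w\ne w'$ be vertices of $W$ with supports $I$ and $J$. Since $W$ is a linear section of the simplex, $W\cap\Delta_I=\{w\}$ and $W\cap\Delta_J=\{w'\}$. Thus $x$ lies in $X^*(f_I)\cap X^*(f_J)$ but not in $X^*(f_{I\cap J})$, which we read as empty if $I\cap J=\emptyset$. This is impossible for a simplicial problem. ∎

We write $B$ for the closed unit ball, $|E|$ for Lebesgue measure and $\mathbb N=\{1,2,\dots\}$. For a convex $C^1$ function $\phi$, set
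$$R_\phi(x,v)=\phi(x+v)-\phi(x)-\langle\nabla\phi(x),v\rangle\ge0 .$$
Given convex $C^1$ functions $f_1,\dots,f_m$, put $f_0=|x|^2/2$ and $g=\sum_{i=0}^mf_i$. For $w\in\mathbb N^{m+1}$, put $g_w=\sum_{i=0}^mw_if_i$. For $0<h\le1$, the Macbeath region of $g$ at $x$ is the symmetric convex body
$$M_h(x)=\{v\mid R_g(x,v)+R_g(x,-v)\le h\}.$$
Given points $x_j$ and $N\in\mathbb N$, set
$$M_j=M_h(x_j),\qquad Q_j=x_j+\tfrac12M_j,\qquad K_j=\{q\mid\langle q,v\rangle\le h\text{ for all }v\in M_j\},$$
$$A_j(w,N)=\{q\mid\langle q-\nabla g_w(x_j),v\rangle\le R_{g_w}(x_j,v)+Nh\text{ for all }v\},$$
$$P_j(w,N)=\{q\mid q+N^{-1}K_j\subset A_j(w,N)\}.$$
Positive constants $c,C$ never depend on $h$ or $j$.

**Lemma 2.** *Let $m,n\ge1$ and $0\le\alpha\le1$. Let $f_1,\dots,f_m$ be convex $C^{1,\alpha}$ functions on $\mathbb R^n$, and let $X$ be a closed ball. For each $0<h\le1$, there are finitely many $x_j\in X$ with the following properties.*

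1. *The sets $Q_j$ cover $X$, and $\nabla f_i(Q_j)\subset\nabla f_i(x_j)+2K_j$.*
2. *We have $M_j\subset\sqrt hB\subset K_j\subset C\varepsilon B$. Here $\varepsilon=h^{\beta/2}$ if $\alpha>0$, and $\varepsilon=\varepsilon(h)\to0$ as $h\to0$ if $\alpha=0$.*
3. *The set $A_j(w,N)$ lies in $\nabla g_w(x_j)+C_{w,N}K_j$ and contains a translate of $K_j/(2n+2)$. No point belongs to more than $C_{w,N}$ of the sets $P_j(w,N)$.*
4. *We have $\sum_j|K_j|\le C$.*

By the *semi-axes* $\rho_1\ge\dots\ge\rho_n$ of a symmetric convex body, we mean those of its John ellipsoid. For $K_j$, we have
$$c\sqrt h\le\rho_i\le C\varepsilon,\qquad |K_j|\asymp\rho_1\cdots\rho_n.\tag{3.1}$$

Now let $m=k+2$, where $k\ge0$. For $t\in\mathbb R^{2k}$, define
$$\Phi(x,t)=\Big(\nabla f_{m-1}(x)+\sum_{i=1}^kt_i\nabla f_i(x),\ \ \nabla f_m(x)+\sum_{i=1}^kt_{k+i}\nabla f_i(x)\Big)\in\mathbb R^{2n}.$$
Fix a compact cube $T\subset\mathbb R^{2k}$.

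**Lemma 3.** *Let $E$ lie in a fixed ball. Suppose that each $\nabla f_i(E)$ lies in a translate of a symmetric convex body $K$ with semi-axes $C\ge\rho_1\ge\dots\ge\rho_n$. Then, for $1\le l\le n$, the set $\{(t,\Phi(x,t))\mid x\in E,\ t\in T\}$ is covered by*
$$C\rho_l^{-2k-2l}(\rho_1\cdots\rho_l)^2$$
*balls of radius $\rho_l$. In particular, $|\Phi(E\times T)|\le C(\rho_1\cdots\rho_d)^2$.*

*Proof of Lemma 3.* Cut $T$ into $O(\rho_l^{-2k})$ cubes of side at most $\rho_l$. While $t$ stays in one of them, $\Phi(x,t)$ stays within $C\rho_l$ of a translate of $C(K\times K)$. The body $K$ is covered by $C\rho_1\cdots\rho_l/\rho_l^l$ balls of radius $\rho_l$, which proves the first assertion. For the second, take $l=d$ and use $2n=2k+2d$. ∎

Finally, we rewrite (1.1). For $\tau\ge1$, let $p$ be the integer with $2p-1\le\tau<2p+1$, and set
$$e(\tau)=\beta\min\{\tau-p,p\}+\max\{\tau-2p,0\}-(n-p).\tag{3.2}$$
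Then $2e(\tau)=(1+\beta)\tau+(1-\beta)\operatorname{dist}(\tau,2\mathbb Z)-2n$. Hence $e$ is strictly increasing for $\alpha>0$, and $e(D)=0$.

## 4. Proofs of Theorems 2 (1) and 3 (1)

We deduce the upper bounds from two propositions. In both, $f_1,\dots,f_m$ are convex $C^{1,\alpha}$ functions.

**Proposition 1.** *If $0<\alpha\le1$ and $k\ge0$, then $\{(t,\Phi(x,t))\mid x\in\mathbb R^n,\ t\in\mathbb R^{2k}\}$ has dimension at most $2k+D$.*

**Proposition 2.** *Let $0\le\alpha<1$ and $1\le k<n$. Set $Z_a=\{x\mid\Phi(x,t)=a\text{ for some }t\in T\}$. Then $\mathcal H^{\sigma_+}(Z_a)=0$ for almost every $a\in\mathbb R^{2n}$.*

Write $\pi_i(x)=\langle a_i,x\rangle$. If $x\in Z(f+\pi)$, then some $k$ of the vectors $\nabla f_i(x)+a_i$ span all of them. After renumbering, there is $t$ with
$$-(a_{m-1},a_m)=\Phi(x,t)+\Big(\sum_{i=1}^kt_ia_i,\ \sum_{i=1}^kt_{k+i}a_i\Big).\tag{4.1}$$
Thus $\pi$ is a polynomial function of $(t,\Phi(x,t))$ and $a_1,\dots,a_k$. By Lemma 1 and Proposition 1,
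$$\dim\Sigma(f)\le2k+D+kn=mn-2d+D .$$
This is Theorem 2 (1). The case $k=0$ of Proposition 1 is the upper bound in Corollary 1.

Next, let $\pi\in\mathcal L_s$. Since $n\ge m-1$, for almost every $\pi$ the minimizer of $f_s$ is not in $Z(f+\pi)$. At any other point we have $\nabla f_s(x)\ne0$, so the $k$ spanning vectors can be chosen to include this one. After renumbering, $s\le k$.

Fix $a_1,\dots,a_k$ and absorb them into $f_1,\dots,f_k$. Then (4.1) says that $x\in Z_a$ with $a=-(a_{m-1},a_m)$, provided that $T$ is large enough. Proposition 2 and Fubini's theorem give Theorem 3 (1). The measurability needed here follows from the semicontinuity noted in the proof of Proposition 2.

*Proof of Proposition 1.* Fix $X$, $T$ and $\tau\in(D,2n)$, and let $p$ be as in (3.2). Apply Lemma 3 to each $Q_j$, taking $l=p$ if $\tau\le2p$ and $l=p+1$ otherwise. The sum of the $(2k+\tau)$-th powers of the radii is at most
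$$C(\rho_1\cdots\rho_l)^2\rho_l^{\tau-2l}\le C|K_j|\,\frac{\rho_1\cdots\rho_{l-1}\,\rho_l^{\tau-2l+1}}{\rho_{l+1}\cdots\rho_n}.$$
The exponent $\tau-2l+1$ is non-negative in the first case and negative in the second. By (3.1), the fraction is at most $C\varepsilon^{\tau-p}h^{-(n-p)/2}$ in the first case and $C\varepsilon^ph^{(\tau-2p-(n-p))/2}$ in the second. Both bounds equal $Ch^{e(\tau)/2}$.

Since $e(\tau)>0$, Lemma 2 (4) shows that the total over $j$ tends to $0$ with $h$. Hence the image of $X\times T$ is $\mathcal H^{2k+\tau}$-null. ∎

*Proof of Proposition 2.* Let $\mathcal H_\infty^{\sigma_+}$ be the Hausdorff content, which equals $1$ on non-empty sets if $\sigma_+=0$. It has the same null sets as $\mathcal H^{\sigma_+}$, and it is upper semicontinuous along the fibers of a compact set. For compact $E$, set
$$\mathcal I(E)=\int_{\mathbb R^{2n}}\mathcal H_\infty^{\sigma_+}(Z_a\cap E)\,da .$$
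This is monotone and subadditive, and $\mathcal I(E)\le(\operatorname{diam}E)^{\sigma_+}|\Phi(E\times T)|$. We must show that $\mathcal I(X)=0$ for each ball $X$.

By Lemmas 2 and 3,
$$\mathcal I(Q_j)\le Ch^{\sigma_+/2}(\rho_1\cdots\rho_d)^2\le C|K_j|\;h^{(\sigma_+-k)/2}\varepsilon^d\;\prod_{i\le d}\frac{\rho_i}{\varepsilon}\prod_{i>d}\frac{\sqrt h}{\rho_i}.\tag{4.2}$$
If $\alpha=0$ or $\sigma<0$, then $h^{(\sigma_+-k)/2}\varepsilon^d\to0$, and Lemma 2 (4) finishes the proof. We therefore assume that $\alpha>0$ and $\sigma\ge0$, so that this factor equals $1$. Suppose that $\mathcal I(X)>0$.

**Step 1. We choose a sequence of cells.** By (3.1), (4.2) and Lemma 2 (4), there is $c>0$ such that $J_h=\{j\mid\mathcal I(Q_j)\ge c|K_j|\}$ satisfies $\sum_{j\in J_h}|K_j|\ge c$ for all $h$. For $j\in J_h$, (4.2) forces
$$\rho_1,\dots,\rho_d\asymp\varepsilon,\qquad\rho_{d+1},\dots,\rho_n\asymp\sqrt h.\tag{4.3}$$

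Since $g_w-f_0$ is convex, the Legendre transform $g_w^*$ has a $1$-Lipschitz gradient. Set
$$o_j(w,N)=\inf_H\int_{P_j(w,N)}\|\nabla^2g_w^*-H\|,$$
where $H$ ranges over constant matrices. By Lemma 2, the sets $P_j(w,N)$ lie in a fixed ball, have bounded overlap, and have diameters tending to $0$. Approximating $\nabla^2g_w^*$ in $L^1$ by continuous functions gives $\sum_jo_j(w,N)\to0$ as $h\to0$.

There are countably many pairs $(w,N)$. A diagonal choice yields $h_\nu\to0$ and indices in $J_{h_\nu}$, whose data we label by $\nu$, such that
$$\mathcal I(Q_\nu)\ge c|K_\nu|,\qquad o_\nu(w,N)/|K_\nu|\to0\quad\text{for all }w,N.\tag{4.4}$$
From now on, $h=h_\nu$.

**Step 2. We rescale.** Write $x=(y,z)\in\mathbb R^k\times\mathbb R^d$. Let $O_\nu$ be an orthogonal matrix that sends the $y$-space to the span of the $k$ shortest axes of $K_\nu$. Set
$$\Lambda_\nu=O_\nu\operatorname{diag}(\sqrt h\,I_k,\varepsilon I_d),\qquad\Gamma_\nu=O_\nu\operatorname{diag}(\sqrt h\,I_k,(h/\varepsilon)I_d),\qquad f_i^\nu(x)=h^{-1}R_{f_i}(x_\nu,\Gamma_\nu x).$$
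Then
$$\nabla f_i(x_\nu+\Gamma_\nu x)=\nabla f_i(x_\nu)+\Lambda_\nu\nabla f_i^\nu(x).\tag{4.5}$$
By (4.3), the body $\Lambda_\nu^{-1}K_\nu$ and its polar $\Gamma_\nu^{-1}M_\nu$ lie between $cB$ and $CB$. Passing to a subsequence, we may assume that $\Gamma_\nu^{-1}M_\nu$ converges to a convex body $M$.

We have $0\le f_i^\nu\le1$ on $\Gamma_\nu^{-1}M_\nu$. Since $(h/\varepsilon)^\alpha=\varepsilon$, on any bounded set we also have, for large $\nu$,
$$|\nabla_zf_i^\nu(y,z)-\nabla_zf_i^\nu(y,z')|\le C|z-z'|^\alpha.$$
In particular, $f_i^\nu(0,z)\le C|z|^{1+\alpha}$. By convexity, the $f_i^\nu$ are locally uniformly bounded on
$$U=\operatorname{int}M+(\{0\}\times\mathbb R^d)=U_0\times\mathbb R^d.$$
Along a subsequence, they converge locally uniformly on $U$ to convex functions $\psi_i$. Each $\psi_i(y,\cdot)$ is of class $C^{1,\alpha}$. Put $\psi_w=\sum w_i\psi_i$.

**Step 3. For each $w\in\mathbb N^{m+1}$, there is a linear mapping $J:\mathbb R^k\to\mathbb R^d$ such that $\partial_v\psi_w$ is affine for every $v$ in the graph of $J$.** Derivatives are taken in the sense of distributions.

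Let $G_\nu=\sum w_if_i^\nu$. Along a subsequence, $G_\nu$ epi-converges to a closed proper convex function $G$, and $G=\psi_w$ on $U$. Then $G_\nu^*$ epi-converges to $G^*$ [17, Theorems 7.6 and 11.34]. For $q=(\eta,\zeta)\in\mathbb R^k\times\mathbb R^d$, direct substitution gives the following.

- We have $G_\nu^*\ge0$, and $G_\nu^*(q)\le N$ exactly when $\nabla g_w(x_\nu)+\Lambda_\nu q\in A_\nu(w,N)$.
- The Hessian $\nabla_\eta^2G_\nu^*(q)$ is the upper left $k\times k$ block of $O_\nu^{\mathsf T}\nabla^2g_w^*O_\nu$ at $\nabla g_w(x_\nu)+\Lambda_\nu q$. Its norm is at most $1$.

By the first item and Lemma 2 (3), $G_\nu^*\le1$ on a ball of fixed radius inside a fixed bounded set. Hence the domain of $G^*$ has a non-empty interior $\Omega$, on which $G_\nu^*\to G^*$ locally uniformly [17, Theorem 7.17]. The two items also give $G_\nu^*(\eta+\theta,\zeta)\le2G_\nu^*(\eta,\zeta)+|\theta|^2$. Thus $\Omega=\mathbb R^k\times\Omega_0$.

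Let $B_1\subset\Omega$ be a closed ball. If $N$ is large, then $G_\nu^*\le N$ on $B_1+N^{-1}\Lambda_\nu^{-1}K_\nu$ for all large $\nu$. This means that $\nabla g_w(x_\nu)+\Lambda_\nu B_1\subset P_\nu(w,N)$. Since $|\det\Lambda_\nu|\asymp|K_\nu|$, (4.4) shows that $\nabla_\eta^2G_\nu^*$ differs from a constant matrix by $o(1)$ in $L^1(B_1)$. Therefore $\nabla_\eta^2G^*$ is a constant matrix $H$ on $\Omega$, and
$$G^*(\eta,\zeta)=\tfrac12\langle H\eta,\eta\rangle+\langle b(\zeta),\eta\rangle+G^*(0,\zeta).$$
This is convex in $\zeta$ for arbitrarily large $\eta$ of every direction. Hence $b$ is affine, say $b(\zeta)=L\zeta+b_0$. We obtain
$$G^*(\eta+\theta,\zeta)=G^*(\eta,\zeta)+\langle H\eta+L\zeta+b_0,\theta\rangle+\tfrac12\langle H\theta,\theta\rangle.$$
The identity extends from $\Omega$ to the whole domain of $G^*$ by taking limits along segments [16, Theorem 7.5].

If $\psi_w$ has gradient $(\eta,\zeta)$ at $(y,z)\in U$, then $(y,z)\in\partial G^*(\eta,\zeta)$, and so $y=H\eta+L\zeta+b_0$. Thus
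$$\partial_{(H\theta,L^{\mathsf T}\theta)}\psi_w=\langle y-b_0,\theta\rangle\qquad(\theta\in\mathbb R^k).$$
If $H\theta=0$, then $G^*\ge0$ forces $\langle b(\zeta),\theta\rangle=0$ on $\Omega_0$. Then $L^{\mathsf T}\theta=0$, and the last display gives $\theta=0$. So $H$ is invertible, and we take $J=L^{\mathsf T}H^{-1}$.

**Step 4. All the $\psi_i$ are quadratic along one family of $k$-planes.** For $w\in\mathbb R^{m+1}$, consider the linear mapping that sends $v$ to $\partial_v\psi_w$ modulo affine functions. It depends linearly on $w$ and takes values in a fixed finite-dimensional space. A non-zero polynomial cannot vanish on $\mathbb N^{m+1}$, so the maximal rank is attained at some $w\in\mathbb N^{m+1}$. Fix this $w$ and the corresponding $J$.

Near $w$, the kernels form a smooth vector bundle. Extend a vector $v$ in the graph of $J$ to a smooth section, and differentiate with respect to $w_i$. We find that $\partial_v\psi_i+\partial_{v'}\psi_w$ is affine for some $v'$. Applying $\partial_v$, and using that $\partial_v\psi_w$ is affine, shows that $\partial_v^2\psi_i$ is constant.

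Hence $\psi_i(y,z+Jy)$ has a constant Hessian in $y$. Choose affinely independent points $y_0,\dots,y_k\in U_0$, with barycentric coordinates $\mu_0,\dots,\mu_k$. Then
$$\psi_i(y,z+Jy)=\sum_{a=0}^k\mu_a(y)\,\psi_{ia}(z)+(\text{a polynomial in }y),\qquad\psi_{ia}(z)=\psi_i(y_a,z+Jy_a).\tag{4.6}$$
The $\psi_{ia}$ are convex $C^{1,\alpha}$ functions on $\mathbb R^d$. In particular, $\psi_i$ is $C^1$, and $\nabla f_i^\nu\to\nabla\psi_i$ locally uniformly on $U$ [16, Theorem 25.7].

**Step 5. We improve the covering of $Q_\nu$.** Apply Lemma 2 to the functions $\psi_{ia}$ with a height $h'$, on a ball containing $\{z\mid(y,z+Jy)\in\frac34M\text{ for some }y\}$. Denote the resulting data by $Q_l'$, $K_l'$ and $\varepsilon'$, and let $\delta_l$ be the shortest semi-axis of $K_l'$. The constants below do not depend on $h'$.

For each $l$, split $\{(y,z+Jy)\in\frac34M\mid z\in Q_l'\}$ into $O(\delta_l^{-k})$ compact pieces on which $y$ varies by at most $\delta_l$. By (4.6), on each piece $E$ the gradient $\nabla_z\psi_i$ stays in a translate of $CK_l'$.

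Since $\alpha<1$, we have $\sqrt h=o(\varepsilon)$. Hence, for large $\nu$, the set $x_\nu+\Gamma_\nu E$ has diameter at most $2\sqrt h\,\delta_l$. By (4.5), each $\nabla f_i$ maps this set into a translate of $C\varepsilon\,O_\nu(\delta_lB\times K_l')$. The product of the $d$ longest semi-axes of this body is at most $C\varepsilon^d|K_l'|$.

For large $\nu$, the sets $x_\nu+\Gamma_\nu E$ cover $Q_\nu$. Lemma 3 gives
$$\mathcal I(Q_\nu)\le C\sum_l\delta_l^{-k}(\sqrt h\,\delta_l)^\sigma\varepsilon^{2d}|K_l'|^2\le C|K_\nu|\max_l\big(\delta_l^{-\beta d}|K_l'|\big).$$
Here we used $h^{\sigma/2}\varepsilon^{2d}=h^{k/2}\varepsilon^d\asymp|K_\nu|$ and $\sum_l|K_l'|\le C$. Since $c\sqrt{h'}\le\delta_l\le C\varepsilon'$,
$$\delta_l^{-\beta d}|K_l'|\le C(\varepsilon')^{d-1}\delta_l^{1-\beta d}\le C\max\{(h')^{(1-\beta)/2},(\varepsilon')^{d(1-\beta)}\}.$$
The right side tends to $0$ with $h'$. For small $h'$, this contradicts (4.4). ∎

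## 5. Preliminaries for the proofs of Theorems 2 (2), 3 (2) and 4

Write $x=(y,z)\in\mathbb R^k\times\mathbb R^d$. We first give a way to produce pinch points.

**Lemma 4.** *Let $f$ be a strongly convex $C^1$ mapping. Suppose that all $\nabla f_i(x)$ lie in the graph of a linear mapping $\mathbb R^k\to\mathbb R^d$. Suppose also that $0$ is interior to the convex hull of $\nabla_yf_1(x),\dots,\nabla_yf_{m-1}(x)$. Then $x\in S(f)$.*

*Proof of Lemma 4.* For every small $t\ge0$, there is $w\in\Delta^{m-1}$ with $w_m=t$ and $\sum w_i\nabla_yf_i(x)=0$. The graph condition gives $\sum w_i\nabla f_i(x)=0$. ∎

For functions $u_1,u_2$ and a linear mapping $L:\mathbb R^k\to\mathbb R^d$, set
$$F_L=(\nabla_zu_1-L\nabla_yu_1,\ \nabla_zu_2-L\nabla_yu_2):\mathbb R^n\to\mathbb R^{2d}.$$
Write $a_i=(a_i^y,a_i^z)$ for the gradient of $\pi_i$.

**Lemma 5.** *Let $u_1,u_2$ be strongly convex $C^{1,\alpha}$ functions, and let $E$ be a non-empty compact set. There is a strongly convex $C^{1,\alpha}$ mapping $f$ with the following property. The set $\{\pi\mid|a_i^y|<1\text{ for all }i\}$ has smooth coordinates $(a^y,L,\mathbf c)$, vanishing at $\pi=0$, in which $L$ and $\mathbf c\in\mathbb R^{2d}$ are arbitrary and*
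$$\{x\in E\mid F_L(x)=\mathbf c\}\subset S(f+\pi).$$

*Proof of Lemma 5.* Let $b_1,\dots,b_{m-1}$ be the vertices of a regular simplex in $\mathbb R^k$ centered at $0$. Take it so large that $0$ is interior to the convex hull of the points $b_i+a_i^y+\nabla_yu_1(x)$ whenever $x\in E$ and $|a_i^y|<1$. Set $f_i=u_1+\langle b_i,y\rangle$ for $i<m$, and $f_m=u_2$.

The points $b_i+a_i^y$ are affinely independent. Hence the equations
$$a_i^z=L(b_i+a_i^y)-\mathbf c_1\quad(i<m),\qquad a_m^z=La_m^y-\mathbf c_2$$
define the required coordinates. If $F_L(x)=\mathbf c$, then every $\nabla(f_i+\pi_i)(x)$ lies in the graph of $L$, and Lemma 4 applies. ∎

We use the following cases of the convex Whitney extension theorems.

**Lemma 6** ([3], [2, Theorem 4.11]). *Let $E\subset\mathbb R^n$ be compact, and let $v:E\to\mathbb R$ and $G:E\to\mathbb R^n$. Set $R(x,x')=v(x')-v(x)-\langle G(x),x'-x\rangle$.*

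1. *If $0<\alpha\le1$ and $R(x,x')\ge c|G(x)-G(x')|^{1+1/\alpha}$ on $E\times E$ for some $c>0$, then $v$ has a convex $C^{1,\alpha}$ extension to $\mathbb R^n$ with gradient $G$ on $E$.*
2. *If $G$ is continuous and $R(x,x')=|x-x'|^2$ on $E\times E$, then $v$ has a convex $C^1$ extension to $\mathbb R^n$ with gradient $G$ on $E$.*

Now let $0<\alpha\le1$ and $1\le p\le n$. Fix an integer $b\ge16$, to be chosen below in terms of $p$ only. For $0<\lambda\le1/b$, set
$$r=\lambda^{1/\beta},\qquad\mu=\lambda^{1/\alpha},\qquad\text{so that}\quad\mu\le r\le\lambda\ \text{ and }\ r^2=\lambda\mu .$$
Define the digit sets
$$\mathcal Y=8r\mathbb Z^{n-p}\cap[-1,1]^{n-p},\qquad\mathcal Z=b\lambda\mathbb Z^p\cap[-1,1]^p.$$
A *letter* is an element of $\mathcal Y\times\mathcal Z$. For a sequence $\omega=(\eta_i,e_i)_{i\ge0}$ of letters, set
$$x(\omega)=(\xi(\omega),\chi(\omega))=\Big(\sum_ir^i\eta_i,\ \sum_i\mu^ie_i\Big).$$
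These points form a compact set $E$. If $\omega$ and $\omega'$ first differ at the index $i$, then
$$|x(\omega)-x(\omega')|\le Cr^i,\qquad|\xi(\omega)-\xi(\omega')|\ge4r^{i+1}\ \text{ if }\eta_i\ne\eta_i'.\tag{5.1}$$
The second inequality holds in each coordinate in which $\eta_i$ and $\eta_i'$ differ.

The next lemma says that the $\chi$-gradient of a convex function can record the digits of $\xi$ in an arbitrary way.

**Lemma 7.** *If $b$ is large, there is $A=A(p,\lambda,\alpha)>0$ with the following property. For every $\ell:\mathcal Y\to[-2,2]^p$, some convex $C^{1,\alpha}$ function $v$ satisfies*
$$\nabla v(x(\omega))=(2A\xi(\omega),\zeta(\omega)),\qquad\zeta(\omega)=\sum_i\lambda^i(e_i+\ell(\eta_i)).$$

*Proof of Lemma 7.* Let $\tilde\omega$ denote $\omega$ with its first letter deleted. Let $V$ be the bounded solution of the recursion
$$V(\omega)=\tfrac12|e_0|^2+\langle\ell(\eta_0),e_0\rangle+\mu\langle e_0+\ell(\eta_0),\chi(\tilde\omega)\rangle+\lambda\mu V(\tilde\omega),$$
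and set
$$\mathcal R(\omega,\omega')=V(\omega')-V(\omega)-\langle\zeta(\omega),\chi(\omega')-\chi(\omega)\rangle .$$
The quantities $|\chi|$, $|\zeta|$ and $|\mathcal R|$ are bounded by a constant $C_0$ depending only on $p$. If $\eta_0=\eta_0'$ and $\delta=e_0'-e_0$, then expansion gives
$$\mathcal R(\omega,\omega')=\tfrac12|\delta|^2+\mu\langle\delta,\chi(\tilde\omega')\rangle-\lambda\langle\delta,\zeta(\tilde\omega)\rangle+\lambda\mu\,\mathcal R(\tilde\omega,\tilde\omega').\tag{5.2}$$

Set $A=(C_0+1)/(16r^2)$ and $R=\mathcal R+A|\xi(\omega)-\xi(\omega')|^2$. If $\eta_0\ne\eta_0'$, then $R\ge1$ by (5.1). If $\eta_0=\eta_0'$ and $\delta\ne0$, then $|\delta|\ge b\lambda$. For large $b$, (5.2) gives
$$R\ge\tfrac12|\delta|^2-2C_0\lambda|\delta|-C_0\lambda^2\ge\lambda^2 .$$
If the first letters agree, then $R(\omega,\omega')=r^2R(\tilde\omega,\tilde\omega')$, by (5.2) and $\lambda\mu=r^2$. Therefore
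$$R(\omega,\omega')\ge\lambda^2r^{2i}$$
when the first difference is at $i$. Adding this to the inequality for $(\omega',\omega)$ shows that $\omega\mapsto x(\omega)$ is injective.

Thus $v=A|\xi|^2+V$ and $G=(2A\xi,\zeta)$ are well defined on $E$, and $R$ is their remainder in the sense of Lemma 6. Moreover,
$$|G(x(\omega))-G(x(\omega'))|^{1+1/\alpha}\le C\lambda^{i(1+1/\alpha)}=Cr^{2i},$$
where $C$ may depend on $\lambda$. Lemma 6 (1) applies. ∎

Suppose that $p\le d$, so that $y$ consists of the first $k$ coordinates of $\xi$. Let $\bar\xi$ denote the remaining $d-p$ coordinates. Apply Lemma 7 to two labelings $\ell_1,\ell_2$, and set $u_l=v_l+\gamma|x|^2$ with $\gamma>0$. Then
$$F_L(x(\omega))=\big(2A\bar\xi(\omega),\zeta_1(\omega),2A\bar\xi(\omega),\zeta_2(\omega)\big)+\Theta x(\omega),\tag{5.3}$$
where $\Theta$ is a linear mapping that tends to $0$ as $\gamma\to0$ and $L\to0$. We always choose $\lambda$ first, and then take $\gamma$ and $L$ small.

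## 6. Proofs of Theorems 2 (2), 3 (2) and 4

The first two assertions follow from the next propositions.

**Proposition 3.** *Let $0<\alpha\le1$, $0\le k<n$ and $\tau'<\min\{2d,D\}$. There are strongly convex $C^{1,\alpha}$ functions $u_1,u_2$ and a compact set $E$ such that $\dim F_L(E)>\tau'$ for all small $L$.*

**Proposition 4.** *Let $0<\alpha\le1$ and $0\le\sigma'<\sigma$. There are strongly convex $C^{1,\alpha}$ functions $u_1,u_2$ and a compact set $E$ such that $\dim(E\cap F_L^{-1}(\mathbf c))>\sigma'$ for all small $L$ and $\mathbf c$.*

Proposition 4 and Lemma 5 give Theorem 3 (2). The case $k=0$ of Proposition 3 completes the proof of Corollary 1.

For Theorem 2 (2), combine Proposition 3 with Lemmas 1 and 5. Over each point $(a^y,L)$ of an open set of dimension $mk+kd=mn-2d$, the fiber of $\Sigma(f)$ has dimension greater than $\tau'$. The slicing inequality [12, Theorem 7.7] gives $\dim\Sigma(f)\ge mn-2d+\tau'$.

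*Proof of Proposition 3.* Put $\tau=\min\{2d,D\}$, and let $p$ be as in (3.2). Then $1\le p\le d$. Set
$$\kappa=\min\{\tau-p,p\},\qquad\theta=\max\{\tau-2p,0\}<1.$$
Then $p+\kappa+\theta=\tau$, and $\theta>0$ implies $p<d$. Since $e(\tau)\le0$, we have $\beta\kappa+\theta\le n-p$.

Let $N_2=\lceil r^{-\theta}\rceil$. A *block* is a set of $N_2$ points of $\mathcal Y$ that differ only in the last coordinate. If $\theta=0$, a block is a single point. For small $\lambda$, the set $\mathcal Y$ contains at least $c\,r^{-(n-p-\theta)}\ge c\lambda^{-\kappa}$ disjoint blocks. Also $\#\mathcal Z\ge c\lambda^{-p}\ge c\lambda^{-\kappa}$. Here $c$ does not depend on $\lambda$.

Choose $N_1\ge c\lambda^{-\kappa}$ disjoint blocks and label them by distinct elements of $\mathcal Z$. Let $\ell_2$ be this labeling, extended by $0$, and let $\ell_1=0$. We use only letters $(\eta,e)$ with $\eta$ in a chosen block, and call $(\ell_2(\eta),e)$ the *type* of the letter. There are $N_1\#\mathcal Z$ types, and each has $N_2$ letters.

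Suppose that two sequences first differ at $i$, and that their types first differ at $i'\in[i,\infty]$. We claim that
$$|F_L(x(\omega))-F_L(x(\omega'))|\ge c_\lambda\max\{r^i,\lambda^{i'}\}.\tag{6.1}$$
Distinct types give pairs $(e,e+\ell_2(\eta))$ that differ by at least $b\lambda$ in some coordinate. Since $b\ge16$, the values of $(\zeta_1,\zeta_2)$ differ by at least $8\lambda^{i'+1}$. If $i'=i$, this is also at least $\lambda r^i$.

If $i'>i$, then $\eta_i$ and $\eta_i'$ are distinct points of one block. By (5.1), the values of $\bar\xi$ then differ by at least $4r^{i+1}$. This proves (6.1) for the first term of (5.3). The second term contributes at most $C\|\Theta\|r^i$, which is absorbed when $\gamma$ and $L$ are small.

Give the sequences the uniform product measure. By (6.1), sequences mapped into a set of diameter $\varrho$ share their letters while $r^i>C_\lambda\varrho$ and share their types while $\lambda^i>C_\lambda\varrho$. Their measure is therefore at most $C_\lambda'\varrho^{\tau_\lambda}$, where
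$$\tau_\lambda=\frac{\log(N_1\#\mathcal Z)}{\log(1/\lambda)}+\frac{\log N_2}{\log(1/r)}.$$
The mass distribution principle gives $\dim F_L(E)\ge\tau_\lambda$. Finally, $\liminf_{\lambda\to0}\tau_\lambda\ge\kappa+p+\theta=\tau$. ∎

*Proof of Proposition 4.* Take $p=d$, and let $1/\lambda$ be a large integer. Set
$$\mathcal N=\lambda\mathbb Z^{2d}\cap[-1,1]^{2d},\qquad\mathcal T=\lambda\mathbb Z^{2d}\cap\big([-b\lambda,b\lambda]^d\times[-2,2]^d\big).$$
Rounding the first $d$ coordinates toward zero shows that $\mathcal N\subset\{(e,e)\mid e\in\mathcal Z\}+\mathcal T$.

Since $\#\mathcal T\le C\lambda^{-d}$, we can define $(\ell_1,\ell_2):\mathcal Y\to\mathcal T$ so that each value is taken at least $N\ge c\,r^{-k}\lambda^d=c\,r^{-\sigma}$ times. Call $(e+\ell_1(\eta),e+\ell_2(\eta))$ the *value* of the letter $(\eta,e)$. Each element of $\mathcal N$ is then the value of $N$ letters with distinct $\eta$. Fix a letter $o$ of value $0$.

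By (5.3),
$$F_L(x(\omega))-\mathbf c=(\zeta_1,\zeta_2)(\omega)+\Xi(\omega),\qquad\Xi(\omega)=\Theta x(\omega)-\mathbf c .$$
For small $\gamma$, $L$ and $\mathbf c$, we have $|\Xi|_\infty\le1$. Moreover, $|\Xi(\omega)-\Xi(\omega')|_\infty\le\lambda^{i+1}/2$ whenever $\omega$ and $\omega'$ agree before the index $i$.

Call a word of length $i$ *admissible* if its continuation $\omega$ by $o,o,\dots$ satisfies $|F_L(x(\omega))-\mathbf c|_\infty\le\lambda^i$. The empty word is admissible. Given an admissible word, choose a point of $\mathcal N$ within $\lambda/2$ of $-\lambda^{-i}(F_L(x(\omega))-\mathbf c)$ in the maximum norm. Appending any of the $N$ letters with this value gives an admissible word, since the new error is at most $\lambda^{i+1}/2+\lambda^{i+1}/2$.

We obtain an $N$-ary tree whose infinite branches solve $F_L=\mathbf c$. By (5.1), branches that split at $i$ give points at distance at least $4r^{i+1}$. Hence the solution set has dimension at least $\log N/\log(1/r)$, which exceeds $\sigma'$ for small $\lambda$. ∎

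*Proof of Theorem 4.* Let $\mathcal C$ be the set of sums $\sum_{j\ge1}\epsilon_j2^{-j}$ with $\epsilon_j\in\{0,1\}$ and $\epsilon_j=0$ whenever $j$ is a square. The digits are determined by the sum, so they are continuous on the compact set $\mathcal C$.

Reading the digits at the positions $i^2+1$, $i\ge1$, gives a continuous surjection $\mathcal C\to\{0,1\}^{\mathbb N}$. Each fiber prescribes digits only on a set of density zero, and so it has dimension $1$. Every non-empty compact metric space is a continuous image of $\{0,1\}^{\mathbb N}$. We therefore get a continuous surjection $t\mapsto\phi^t$ from $\mathcal C$ onto $\mathcal K$, all of whose fibers have dimension $1$.

Let $E=\mathcal C\times[0,1]^{k-1}\times\{0\}\subset\mathbb R^k\times\mathbb R^d$. For each $i$, prescribe on $E$ the value $|y|^2$ and the continuous gradient
$$G_i(y,0)=\big(2y,\ -\nabla_z\phi_i^{y_1}(y,0)\big).$$
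Since $z=0$ on $E$, the remainder is $|y-y'|^2$. Lemma 6 (2) gives convex $C^1$ extensions $v_i$. Set
$$f_i=v_i+|x|^2+\langle b_i,y\rangle,$$
where $b_m=0$ and $b_1,\dots,b_{m-1}$ are the vertices of a regular simplex centered at $0$.

Let $\phi\in\mathcal K$, and let $(y,0)\in E$ satisfy $\phi^{y_1}=\phi$. At this point, $\nabla_z(f_i+\phi_i)=0$ for every $i$. Also, $\nabla_y(f_i+\phi_i)-b_i$ is bounded independently of $\phi$, $y$ and the simplex, because $\mathcal K$ is compact. If the simplex is large, Lemma 4 shows that
$$S(f+\phi)\supset\{t\in\mathcal C\mid\phi^t=\phi\}\times[0,1]^{k-1}\times\{0\}.$$
This set has dimension $k=m-2$ and contains a $(k-1)$-dimensional cube. ∎

## 7. Appendix

### 7.1. Proof of Lemma 2

We first show that
$$x'\in x+\tfrac12M_h(x)\quad\Longrightarrow\quad\tfrac14M_h(x)\subset M_h(x')\subset2M_h(x).\tag{7.1}$$
Write $R=R_g(x,\cdot)$ and $v=x'-x$. A vector $u$ lies in $M_h(x')$ exactly when $R(v+u)+R(v-u)-2R(v)\le h$. For $u\in\frac12M_h(x)$, the left side is at most $2h$. It is convex in $u$ and vanishes at $0$, so $u/2\in M_h(x')$.

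Conversely, let $u\in M_h(x')$. Since $\pm u/2=\frac12(v\pm u)+\frac12(-v)$, convexity gives
$$R(u/2)+R(-u/2)\le h/2+R(v)+R(-v)\le h .$$
This proves (7.1).

**Proof of (2).** We have $R_g(x,v)\ge|v|^2/2$, so $M_h(x)\subset\sqrt hB$. If $\alpha>0$, then $R_g(x,v)\le C|v|^{1+\alpha}$ for $x\in X$ and $|v|\le1$. Hence $M_h(x)\supset c(h/\varepsilon)B$.

If $\alpha=0$, the same inclusion holds with $\varepsilon=\sqrt h+\varpi(\sqrt h)$, where $\varpi$ is the modulus of continuity of $\nabla g$ on $X+B$. Taking polars gives (2).

**Proof of (1).** Choose a maximal family of points $x_j\in X$ such that the sets $x_j+\frac1{18}M_j$ are disjoint. It is finite by the inclusions just proved. For $x\in X$, the set $x+\frac1{18}M_h(x)$ meets some $x_j+\frac1{18}M_j$. Applying (7.1) twice at a common point gives $M_h(x)\subset8M_j$. Hence $x\in Q_j$.

For $v\in\frac12M_j$ and $u\in M_j$, convexity gives
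$$\langle\nabla f_i(x_j+v)-\nabla f_i(x_j),u/2\rangle\le R_{f_i}(x_j,v+u/2)\le h .$$
This proves (1).

**Proof of (3).** Put $\bar w=\max w_i$, so that $R_g\le R_{g_w}\le\bar wR_g$. Testing the definition of $A_j(w,N)$ on $M_j$ gives $A_j(w,N)\subset\nabla g_w(x_j)+(\bar w+N)K_j$.

Let $A=\{q\mid\langle q,\cdot\rangle\le R_g(x_j,\cdot)+h\}$. It contains $0$, and a translate of it lies in $A_j(w,N)$. For $v\in\partial M_j$, we have $R_g(x_j,v)\ge h/2$ after replacing $v$ by $-v$ if necessary. Then $th/2\le R_g(x_j,tv)+h$ for all real $t$. The Hahn–Banach theorem gives $q\in A$ with $\langle q,v\rangle=h/2$.

It follows that $A-A\supset\frac12K_j$. A convex body $A'$ with centroid $0$ satisfies $-A'\subset nA'$. Hence $A$ contains a translate of $K_j/(2n+2)$.

Next, let $q\in P_j(w,N)\cap P_l(w,N)$ and $\psi=g_w-\langle q,\cdot\rangle$. Let $\|\cdot\|_j$ be the norm with unit ball $M_j$. The definition of $P_j(w,N)$ gives
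$$\psi(x)\ge\psi(x_j)-Nh+N^{-1}h\|x-x_j\|_j\quad\text{for all }x,\tag{7.2}$$
and the same holds for $l$. For $v\in M_l$, we use the inequality for $l$ at $x_l-v$ and at $x_j$, and obtain
$$\psi(x_l+v)\le2\psi(x_l)-\psi(x_l-v)+\bar wh\le\psi(x_l)+(N+\bar w)h\le\psi(x_j)+(2N+\bar w)h .$$
By (7.2), $x_l+M_l\subset x_j+C_1M_j$, where $C_1=N(3N+\bar w)$. By symmetry, $|M_j|\le C_1^n|M_l|$.

Thus the disjoint sets $x_l+\frac1{18}M_l$ with $q\in P_l(w,N)$ lie in $x_j+C_1M_j$, and each has volume at least $(18C_1)^{-n}|M_j|$. Their number is at most $(18C_1^2)^n$.

**Proof of (4).** Take $w=(1,\dots,1)$ and $N=4n+4$. By (3), each $P_j(w,N)$ contains a translate of $K_j/N$. These sets lie in a fixed ball and have bounded overlap. Therefore $\sum_j|K_j|\le C$. ∎

## References

[1] R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, arXiv:1910.14459.

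[2] D. Azagra, E. Le Gruyer and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. 274 (2018); arXiv:1706.02235.

[3] D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc. 114 (2017).

[4] I. Bárány and D. G. Larman, *Convex bodies, economic cap coverings, random polytopes*, Mathematika 35 (1988), 274–291.

[5] C. Bonatti and L. J. Díaz, *Persistent nonhyperbolic transitive diffeomorphisms*, Ann. of Math. 143 (1996).

[6] G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika 17 (1970), 1–20.

[7] K. J. Falconer, *The Hausdorff dimension of self-affine fractals*, Math. Proc. Cambridge Philos. Soc. 103 (1988).

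[8] A. Ferone, M. V. Korobkov and A. Roviello, *On some universal Morse–Sard type theorem*, arXiv:1706.05266.

[9] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto, *Topology of Pareto sets of strongly convex problems*, SIAM J. Optim. 30 (2020); arXiv:1904.03615.

[10] N. Hamada and S. Ichiki, *Simpliciality of strongly convex problems*, arXiv:1912.09328.

[11] S. Ichiki, *A refined transversality theorem on linear perturbations and its applications*, arXiv:2101.00854.

[12] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[13] C. McMullen, *The Hausdorff dimension of general Sierpiński carpets*, Nagoya Math. J. 96 (1984).

[14] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962).

[15] Y. Mizota, N. Hamada and S. Ichiki, *All unconstrained strongly convex problems are weakly simplicial*, arXiv:2106.12704.

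[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935).
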